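# An elementary proof of oracle efficiency for the spline mean estimator of dense functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For dense functional data on an equally spaced grid, Cao, Yang and Todem (2012) showed that the least-squares spline estimator of the mean function lies uniformly within $o_P(n^{-1/2})$ of the average of the $n$ unobserved curves, and obtained the limit law of its maximal standardised deviation. A short, self-contained proof of their theorem is given. It uses no B-splines, no Gram matrices, no spline approximation theorem and no strong approximation of the principal component scores. The main step is that a spline can be switched off across a fixed number of knot intervals, which forces the weights of the estimator to decay geometrically. The assumptions are implied by the original ones: a smooth mean, a variance function bounded away from zero, continuous principal components with summable supremum norms, a bounded noise level, rate conditions on the knots, and a Gaussian coupling of the averaged measurement errors.

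**Keywords:** confidence band; equivalent kernel; functional data; oracle efficiency; polynomial spline

*AMS Subject Classifications:* Primary: 62G08; Secondary: 62G15, 41A15

## 1. Introduction

A simultaneous confidence band for the mean curve is a basic tool of functional data analysis (see, e.g. Degras 2011). The data come from iid copies $\eta_1,\dots,\eta_n$ of a square-integrable random function on $[0,1]$, with mean $m$ and covariance function $G$. In the dense, equally spaced design, each curve is seen with noise at the points $x_j=j/N$, where $N\to\infty$ with $n$. Expanding the curves in their Karhunen–Loève series gives the model

$$
Y_{ij}=\eta_i(x_j)+\sigma(x_j)\varepsilon_{ij},\qquad \eta_i(x)=m(x)+\sum_{k=1}^{\kappa}\xi_{ik}\phi_k(x),\qquad 1\le i\le n,\ 1\le j\le N. \tag{1}
$$

Here $1\le\kappa\le\infty$, and the $\phi_k$ are eigenfunctions of $G$, scaled so that $G(x,x')=\sum_k\phi_k(x)\phi_k(x')$. The score sequences $(\xi_{ik})_k$ are iid over $i$. Within a sequence the scores are uncorrelated, with mean 0 and variance 1. The errors $\varepsilon_{ij}$ also have mean 0 and variance 1.

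Cao, Yang and Todem (2012, Theorem 2.1), henceforth CYT, proved under the conditions recalled in Section 2 that a spline fitted to these data is asymptotically as good as the average of the complete, noise-free curves. Their proof works in the B-spline basis. It bounds the inverse of the theoretical Gram matrix by combining eigenvalue estimates (Wang and Yang 2009) with a theorem on inverses of band matrices (DeVore and Lorentz 1993, Theorem 13.4.3). It then transfers this bound to the empirical Gram matrix and invokes an approximation theorem of de Boor (2001). The Gaussian limit comes from a strong approximation of the scores, which is assumed uniformly in $k$ and converted into a moment bound.

Later work has mainly widened the setting. Li and Yang (2023) established oracle efficiency for functional time series, and Cai and Hu (2024) did so for random designs when the Hölder seminorms of the $\phi_k$ are summable. Both use B-splines. Berger, Hermann and Holzmann (2023) treated linear smoothers on fixed designs by means of Dudley's entropy bound and Pollard's functional central limit theorem. They require Hölder continuous paths and weights that vanish outside a window, so their result does not contain that of CYT.

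In this paper we prove the theorem of CYT in full from one estimate on the weights of the spline fit. The estimate is derived from scratch, without a basis for the spline space. The bias and the smoothing error of the curves then follow from Taylor's formula and dominated convergence, and the noise is handled by a union bound. The limit law comes from truncating the series in (1). Beyond elementary analysis and probability, only the multivariate central limit theorem is needed. As a by-product, the strong approximation of the scores and the Hölder conditions on $\phi_k$ and $\sigma$ are no longer assumed.

The ingredients have precedents. The localisation of least-squares spline projections, and the idea of proving it by testing orthogonality against a truncated spline, go back to Douglas, Dupont and Wahlbin (1975) and de Boor (1976). Huang (2003) established the resulting supremum-norm stability for spline regression. The recursion used below is the hole-filling device of Widman (1971). Bounding a bias through polynomial reproduction is standard for local polynomials, as in Berger et al. (2023). The truncation argument is that of Billingsley (1999, Theorem 3.2), and continuity of the law of a Gaussian supremum was studied in general by Tsirelson (1975). The contribution here is the short route that these ideas give to the whole theorem. None of the results just cited is used without proof.

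Section 2 gives the assumptions and the theorem. Section 3 decomposes the estimation error and reduces the theorem to four propositions, which are proved in the appendix. The estimator is unchanged, so we refer to Sections 4–6 of CYT for implementation and numerical work.

## 2. Main results

Write $\|f\|_\infty=\sup_{x\in[0,1]}|f(x)|$, and fix an integer $p\ge1$. Given a number $N_m$ of interior knots, put $h=1/(N_m+1)$ and $t_J=Jh$. The knots cut $[0,1]$ into the *cells*

$$
I_J=[t_J,t_{J+1}),\quad 0\le J<N_m,\qquad I_{N_m}=[t_{N_m},1].
$$

The spline space $\mathcal H$ consists of the functions that are polynomials of degree less than $p$ on each cell and, if $p\ge2$, belong to $C^{p-2}[0,1]$. The spline estimator and the infeasible estimator are

$$
\hat m_p=\operatorname*{argmin}_{g\in\mathcal H}\sum_{i=1}^n\sum_{j=1}^N\{Y_{ij}-g(x_j)\}^2,\qquad \bar m=n^{-1}\sum_{i=1}^n\eta_i. \tag{2}
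$$

We work under the following conditions, with limits taken as $n\to\infty$.

- **(B1)** The derivative $m^{(p-1)}$ exists and is Lipschitz on $[0,1]$.
- **(B2)** The function $\sigma$ is bounded.
- **(B3)** $n^{1/2}h^p\to0$ and $Nh/\log N\to\infty$.
- **(B4)** Each $\phi_k$ is continuous, $\sum_k\|\phi_k\|_\infty<\infty$, and $G(x,x)\ge C_G>0$ for all $x$.
- **(B5)** For each $n$ there are iid $N(0,1)$ variables $Z_{n1},\dots,Z_{nN}$ such that
$$
\max_{1\le j\le N}\Big|n^{-1/2}\sum_{i=1}^n\varepsilon_{ij}-Z_{nj}\Big|=o_P(1).
$$

These conditions follow from Assumptions (A1)–(A5) of CYT. Their (A1) is (B1), and their (A2), Hölder continuity of $\sigma$, gives (B2). Their (A3) includes $n^{1/2}h^p\to0$, $N=O(n^\theta)$ and $(Nh)^{-1/2}\log n\to0$, which give (B3). Their (A4) is (B4) together with Hölder conditions on the $\phi_k$. Their (A5) couples both the scores and the errors with iid standard normal variables. The part concerning the errors reads

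$$
P\Big\{\max_{1\le j\le N}\max_{1\le t\le n}\Big|\sum_{i=1}^t(\varepsilon_{ij}-Z_{ij,\varepsilon})\Big|>C_1n^\beta\Big\}<C_2n^{-\gamma_2},\qquad 0<\beta<\tfrac12,\quad \gamma_2>1.
$$

Taking $t=n$ and $Z_{nj}=n^{-1/2}\sum_iZ_{ij,\varepsilon}$ gives (B5). The part concerning the scores is not needed. No independence is assumed among the scores of one curve, among the errors, or between errors and curves.

Under (B4), $E\sum_k|\xi_{ik}|\,\|\phi_k\|_\infty<\infty$. The series in (1) therefore converges uniformly almost surely, and the curves are continuous.

Let $\zeta$ be a centred Gaussian process with continuous paths and covariance $G(x,x')\{G(x,x)G(x',x')\}^{-1/2}$. Let $Q_{1-\alpha}$ satisfy $P(\|\zeta\|_\infty\le Q_{1-\alpha})=1-\alpha$. The proof of Proposition 3.4 shows that both exist. Write $z_{1-\alpha/2}$ for the standard normal quantile of order $1-\alpha/2$.

**Theorem 2.1.** *Assume (B1)–(B5); in particular, Assumptions (A1)–(A5) of CYT suffice. Then, for every $\alpha\in(0,1)$, as $n\to\infty$,*

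$$
P\Big\{\sup_{x\in[0,1]}n^{1/2}|\bar m(x)-m(x)|\,G(x,x)^{-1/2}\le Q_{1-\alpha}\Big\}\to1-\alpha, \tag{3}
$$

$$
P\big\{n^{1/2}|\bar m(x)-m(x)|\,G(x,x)^{-1/2}\le z_{1-\alpha/2}\big\}\to1-\alpha\quad\text{for each }x\in[0,1], \tag{4}
$$

*and*

$$
n^{1/2}\|\hat m_p-\bar m\|_\infty=o_P(1). \tag{5}
$$

**Corollary 2.2.** *Under (B1)–(B5), the band $\hat m_p(x)\pm n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha}$ covers $m$ on all of $[0,1]$ with probability tending to $1-\alpha$. With $z_{1-\alpha/2}$ in place of $Q_{1-\alpha}$, the same holds at each fixed $x$.*

*Remark 2.3.* As in the corresponding statements of CYT, the band involves the true $G$ and $Q_{1-\alpha}$. Their estimation is not considered here.

## 3. Error decomposition for the spline estimator

For a function $f$ defined at least on the design points, let $\Pi f$ be the spline $g\in\mathcal H$ minimising $\sum_j\{f(x_j)-g(x_j)\}^2$. The first proposition collects everything we need to know about $\Pi$.

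**Proposition 3.1.** *There is a constant $C$, depending only on $p$, such that the following holds whenever $Nh\ge C$. The minimiser $\Pi f$ is unique and has the form $\Pi f(x)=\sum_jK_x(x_j)f(x_j)$, where the weights do not depend on $f$ and satisfy, for every $x\in[0,1]$,*

$$
\sum_{j=1}^NK_x(x_j)^2\le\frac{C}{Nh}, \tag{6}
$$

$$
\sum_{j=1}^N|K_x(x_j)|\Big(1+\frac{|x_j-x|}{h}\Big)^p\le C. \tag{7}
$$

*Moreover,*

$$
\|s\|_\infty\le C\max_{1\le j\le N}|s(x_j)|\quad\text{for all }s\in\mathcal H. \tag{8}
$$

By (B3), this applies for all large $n$. In particular $\Pi$ is linear and leaves polynomials of degree less than $p$ unchanged. Now put

$$
U_{nk}=n^{-1/2}\sum_{i=1}^n\xi_{ik},\qquad X_n=n^{1/2}(\bar m-m)=\sum_kU_{nk}\phi_k,\qquad e(x_j)=\sigma(x_j)\,n^{-1/2}\sum_{i=1}^n\varepsilon_{ij}.
$$

The estimator $\hat m_p$ is the least-squares fit to the averages $n^{-1}\sum_iY_{ij}=m(x_j)+n^{-1/2}\{X_n(x_j)+e(x_j)\}$. Hence

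$$
n^{1/2}(\hat m_p-\bar m)=n^{1/2}(\Pi m-m)+\Pi e+(\Pi X_n-X_n). \tag{9}
$$

The three terms on the right are treated in turn.

**Proposition 3.2.** *Under (B1) and (B3), $n^{1/2}\|\Pi m-m\|_\infty\to0$.*

**Proposition 3.3.** *Under (B2), (B3) and (B5), $\|\Pi e\|_\infty=o_P(1)$.*

**Proposition 3.4.** *Under (B3) and (B4), $E\|\Pi X_n-X_n\|_\infty\to0$. Furthermore, $\sup_x|X_n(x)|G(x,x)^{-1/2}$ converges in distribution to $\|\zeta\|_\infty$, whose distribution function is continuous.*

Substituting these propositions into (9) gives (5). The second part of Proposition 3.4 gives (3), and (4) is the central limit theorem for the iid variables $\eta_i(x)$. This proves Theorem 2.1. Since $G(x,x)\ge C_G$, Corollary 2.2 follows from (5), Slutsky's lemma and the continuity of the limit laws.

## Appendix

Below, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

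### A.1. Preliminaries

Put $\langle f,g\rangle=\sum_jf(x_j)g(x_j)$ and $\|s\|_J=\sup_{I_J}|s|$. A *block* is a union of $p$ consecutive cells. When $Nh\ge1$, each cell contains at most $Nh+1\le2Nh$ design points.

**Lemma A.1.** *If $Nh\ge C$, then for every $s\in\mathcal H$ and every $J$,*

$$
c\,Nh\,\|s\|_J^2\le\sum_{x_j\in I_J}s(x_j)^2 .
$$

*Proof.* All norms on the polynomials of degree less than $p$ are equivalent. Rescaling the cell, we find $A=A(p)\ge1$ with $|s'|\le A\|s\|_J/h$ inside $I_J$. Hence $|s|\ge\|s\|_J/2$ on an open subinterval of $I_J$ of length $h/(2A)$, adjacent to a point where the polynomial piece has its largest modulus. If $Nh\ge4A$, this subinterval contains at least $Nh/(2A)-1\ge Nh/(4A)$ design points. ∎

The second lemma says that a spline can be switched off across one block, in either direction.

**Lemma A.2.** *Let $s\in\mathcal H$ and let $W$ be a block. Then $s=s^-+s^+$ with $s^\pm\in\mathcal H$, where $s^+$ vanishes to the left of $W$, $s^-$ vanishes to the right of $W$, and $\sup_W|s^\pm|\le C\sup_W|s|$.*

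*Proof.* Let $I_J$ be the last cell of $W$. By the binomial theorem and Vandermonde's determinant, the polynomials $(u+r)^{p-1}$, $0\le r<p$, form a basis of the polynomials in $u$ of degree less than $p$. Taking $u=(y-t_J)/h$, we obtain coefficients with $|a_r|\le C\|s\|_J$ such that the spline

$$
v(y)=\sum_{r=0}^{p-1}a_r\Big(\frac{y-t_{J-r}}{h}\Big)^{p-1}\mathbf 1(y\ge t_{J-r})
$$

coincides with $s$ on $I_J$. Define $s^+=v$ on $[0,t_J)$ and $s^+=s$ on $[t_J,1]$. Since $v$ and $s$ belong to $\mathcal H$ and agree on $I_J$, we have $s^+\in\mathcal H$. It vanishes to the left of $W$ and is bounded by $C\|s\|_J$ on $W$. Set $s^-=s-s^+$. ∎

### A.2. Proofs of the propositions

*Proof of Proposition 3.1.* Lemma A.1 gives (8) at once. It also shows that $\langle\cdot,\cdot\rangle$ is an inner product on $\mathcal H$. Thus $\Pi f$ is unique, and for each $x$ there is a spline $K=K_x\in\mathcal H$ with

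$$
\langle K,s\rangle=s(x)\quad\text{for all }s\in\mathcal H.
$$

The normal equations give $\Pi f(x)=\langle K,\Pi f\rangle=\langle K,f\rangle$, which is the stated form. With $T=\sum_J\|K\|_J^2$, Lemma A.1 yields

$$
c\,Nh\,T\le\langle K,K\rangle=K(x)\le T^{1/2}.
$$

Therefore $T^{1/2}\le C/(Nh)$, and (6) follows.

To prove (7), take a block $W$ not containing $x$, and let $F$ be the union of the cells that $W$ separates from $x$. Split $K$ as in Lemma A.2, and let $g$ be the part that vanishes on the side of $W$ containing $x$. Then $g=K$ on $F$, so

$$
0=g(x)=\langle K,g\rangle=\sum_{x_j\in F}K(x_j)^2+\sum_{x_j\in W}K(x_j)g(x_j).
$$

The first sum is bounded below by Lemma A.1. The second is at most $CNh\sup_W|K|^2$ in modulus. Hence, for some $D=D(p)$,

$$
\sum_{I_J\subset F}\|K\|_J^2\le D\sum_{I_J\subset W}\|K\|_J^2. \tag{A.1}
$$

Let $x\in I_{J_0}$ and, for $r\ge0$, put $T_r=\sum_{|J-J_0|>rp}\|K\|_J^2$. The cells with $rp<|J-J_0|\le(r+1)p$ form one block on each side of $x$, unless that block is cut short by an end of $[0,1]$, in which case no cell lies beyond it. Adding (A.1) over the two sides gives $T_{r+1}\le D(T_r-T_{r+1})$. Consequently

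$$
T_r\le\rho^rT,\qquad \rho=\frac{D}{1+D}<1.
$$

On the cells with $rp<|J-J_0|\le(r+1)p$ we therefore have $|K|\le T_r^{1/2}\le C\rho^{r/2}/(Nh)$. These cells contain at most $4pNh$ design points, all within distance $\{(r+1)p+1\}h$ of $x$. The remaining cell $I_{J_0}$ contributes at most $2^p\cdot2Nh\,T^{1/2}\le C$ to the sum in (7). That sum is thus at most $C+C\sum_{r\ge0}\rho^{r/2}(r+1)^p$, which is finite and depends only on $p$. ∎

*Proof of Proposition 3.2.* Fix $x$, and let $q$ be the Taylor polynomial of $m$ at $x$ of degree $p-1$. Then $|m(y)-q(y)|\le M|y-x|^p$, where $M$ is the Lipschitz constant of $m^{(p-1)}$. Since $\Pi q(x)=q(x)=m(x)$, inequality (7) gives

$$
|\Pi m(x)-m(x)|=|\Pi(m-q)(x)|\le M\sum_j|K_x(x_j)|\,|x_j-x|^p\le CMh^p.
$$

The bound is uniform in $x$, and $n^{1/2}h^p\to0$. ∎

*Proof of Proposition 3.3.* Put $z(x_j)=\sigma(x_j)Z_{nj}$. By (7), (B2) and (B5),

$$
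\|\Pi(e-z)\|_\infty\le C\max_j|e(x_j)-z(x_j)|=o_P(1).
$$

Choose $b>0$ with $\sigma^2\le b$. By (6), each $\Pi z(x_j)$ is centred normal with variance at most $Cb/(Nh)$. So (8), the normal tail bound and (B3) give, for every $\delta>0$,

$$
P(\|\Pi z\|_\infty>\delta)\le\sum_{j=1}^NP\{|\Pi z(x_j)|>\delta/C\}\le2N\exp(-c\,\delta^2Nh/b)\to0. \qquad ∎
$$

*Proof of Proposition 3.4.* We use throughout that $E|U_{nk}|\le(EU_{nk}^2)^{1/2}=1$.

*Smoothing error.* Let $\omega(f,h)=\sup_{|y-x|\le h}|f(y)-f(x)|$, so that $|f(y)-f(x)|\le(1+|y-x|/h)\,\omega(f,h)$ for all $x,y$. As $\Pi$ preserves constants, (7) gives $\|\Pi f-f\|_\infty\le C\omega(f,h)$. Hence

$$
E\|\Pi X_n-X_n\|_\infty\le C\,E\,\omega(X_n,h)\le C\sum_k\omega(\phi_k,h).
$$

Each term of the last series tends to 0 and is at most $2\|\phi_k\|_\infty$. The series tends to 0 by dominated convergence.

*Limit law.* By (B4), the functions $f_k(x)=\phi_k(x)G(x,x)^{-1/2}$ are continuous, and $\sum_k\|f_k\|_\infty<\infty$. For iid $N(0,1)$ variables $V_k$, the series $\sum_kV_kf_k$ converges uniformly almost surely and has the covariance required of $\zeta$. We take it as $\zeta$.

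For a finite $L\le\kappa$, put $\tau_L=\sum_{k>L}\|f_k\|_\infty$. Then $\tau_L\to0$ as $L\uparrow\kappa$, meaning $L=\kappa$ when $\kappa$ is finite. Deleting the terms with $k>L$ changes each of

$$
S_n=\Big\|\sum_kU_{nk}f_k\Big\|_\infty=\sup_x|X_n(x)|G(x,x)^{-1/2}\qquad\text{and}\qquad S=\|\zeta\|_\infty
$$

by at most $\tau_L$ in mean absolute value. By the multivariate central limit theorem, $(U_{n1},\dots,U_{nL})$ converges in distribution to $(V_1,\dots,V_L)$. Thus, for every bounded function $\Psi$ with Lipschitz constant 1,

$$
\limsup_{n\to\infty}|E\Psi(S_n)-E\Psi(S)|\le2\tau_L.
$$

Letting $L\uparrow\kappa$ shows that $S_n$ converges in distribution to $S$.

*Absence of atoms.* We have $P(S=0)\le P\{\zeta(0)=0\}=0$. For $t>0$, write $(V_1,\dots,V_L)=R\Theta$ in polar form, and put $\zeta_L=\sum_{k>L}V_kf_k$. The radius $R$ has a continuous law and is independent of $(\Theta,\zeta_L)$. Given $(\Theta,\zeta_L)$, the variable

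$$
S=\Big\|R\sum_{k\le L}\Theta_kf_k+\zeta_L\Big\|_\infty
$$

is a convex function of $R\ge0$. If $\|\zeta_L\|_\infty<t$, this function starts below $t$, so it equals $t$ for at most one value of $R$. Hence

$$
P(S=t)\le P(\|\zeta_L\|_\infty\ge t)\le\tau_L/t.
$$

Letting $L\uparrow\kappa$ gives $P(S=t)=0$. ∎
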